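# How well can one Gaussian normalize a model of natural images?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fields of Experts describe images by a product of heavy-tailed potentials on filter outputs. Comparing two such models by likelihood requires their partition functions, which have no tractable formula. For Gaussian scale mixture potentials, Weiss and Freeman confined the log partition function to a computable interval. Its width grows linearly with the number of filters and can exceed a hundred nats per pixel.

In this paper we give (1) an exponentially narrower interval and (2) a deterministic polynomial-time algorithm for computing it. Our interval always lies inside theirs, and a width of $D$ nats per pixel becomes at most $\ln(1+0.532\,D)$. The width is also at most $\ln(1+0.532\ln\kappa)$ for any number of filters, where $\kappa$ is the ratio of the largest to the smallest scale in the mixture. For $K$ filters and $J$ mixture components it is at most $\ln(20KJ)$, whatever the scales. The lower endpoint is the classical variational bound, so these are worst-case guarantees for that bound, and they need no log-concavity. All three are optimal up to additive constants. For the guarantee in $\kappa$, that constant is below $0.095$ nats per pixel when $\kappa$ is large.

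## 1. Introduction

A common way to express prior knowledge in low-level vision is to penalize the responses of an image to a bank of linear filters. Zhu and Mumford [22] learned such priors by maximum likelihood, and the Fields of Experts (FOE) model of Roth and Black [13] let the filters vary freely. For an image $x$ with $N$ pixels and periodic boundary, a model with $K$ filters is

$$\Pr(x)=\frac1Z\,e^{-\epsilon\|x\|^2/2}\prod_{i,k}\Psi(w_{ik}^Tx), \tag{1}$$

where $w_{ik}$ is filter $k$ placed at pixel $i$. The constant $\epsilon\ge0$ may be zero if the $w_{ik}$ span $\mathbb R^N$. A natural potential for heavy-tailed responses is the Gaussian scale mixture (GSM)

$$\Psi(u)=\sum_{j=1}^J\frac{\pi_j}{\sigma_j}e^{-u^2/2\sigma_j^2},\qquad \pi_j>0,\quad \sigma_1<\dots<\sigma_J,\quad \kappa=\frac{\sigma_J}{\sigma_1}. \tag{2}$$

With $M=NK$ experts, the partition function $Z$ is then a sum of $J^M$ Gaussian integrals.

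Weiss and Freeman [20] showed that a single Gaussian integral gives rigorous information about this sum. Let $Z_{GFOE}$ be the partition function with $\Psi$ replaced by $e^{-u^2/2\sigma_J^2}$. Their main theorem is

$$\ln Z_{GFOE}+Ma\le\ln Z\le\ln Z_{GFOE}+Mb,\qquad a=\ln\frac{\pi_J}{\sigma_J},\quad b=\ln\sum_j\frac{\pi_j}{\sigma_j}. \tag{3}$$

The gap is $K(b-a)$ per pixel. This was enough to rank some single filters. For 24 filters and three equally weighted scales $1,10,100$, however, the gap is 113 nats per pixel, while an uncompressed 8-bit pixel takes 5.5 nats.

Better lower bounds are available. The *local variational bound* replaces each potential by a Gaussian beneath it and optimizes the widths [9, 10]. Seeger and Nickisch [15] and Papandreou and Yuille [11] made it practical for whole images, and Challis and Barber [5] showed that the Gaussian Kullback–Leibler bound is at least as large. The global optimization guarantees in these works concern log-concave potentials, which scale mixtures usually are not.

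Upper bounds have been derived from Hölder's inequality [4] and, for discrete log-supermodular models, from the base polytope [7, 16]. One can also estimate $Z$ by annealed importance sampling [18], or obtain it exactly under orthogonality conditions on the filters [21].

Two problems remain. The first is to guarantee a small gap for an arbitrary filter bank. Elementary arguments, recalled in Section 2, give gaps of $\ln\kappa$ and $K\ln J$ per pixel. We know of no earlier general guarantee of smaller order than these and (3). The second problem is to compute the best variational bound, since its objective is not concave.

Here we solve both. We show that the optimal local variational bound $L$ satisfies

$$0\le\frac{\ln Z-L}{N}\le\min\Big\{\ln\big(1+cK(b-a)\big),\ \ln(1+c\ln\kappa),\ \ln(20KJ)\Big\},\qquad c=\frac{4}{3\sqrt{2\pi}}<0.532, \tag{4}$$

and that $L$ can be computed to any per-pixel accuracy $\eta$ in time polynomial in the model size and $1/\eta$.

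The closest mathematical precedent we know is Ball's theorem that $\ell_p^n$ has the largest volume ratio among $n$-dimensional subspaces of $L_p$ [3]. It treats the homogeneous potentials $e^{-|u|^p}$ through the Brascamp–Lieb inequality. A mixture involves many scales at once, and we argue differently. Edmonds' theory of polymatroids [8] reduces the problem to special models built from chains of Gaussians, and we bound those by induction on the dimension. The idea of bounding a partition function through a submodular polytope appears, for discrete models, in the work of Djolonga and Krause [7].

## 2. Analysis

We first recall the local variational bound, in a setting that does not need translation invariance. A potential is *super-Gaussian* if $\Psi(u)=e^{g(u^2/2)}$ with $g:[0,\infty)\to\mathbb R$ continuous, convex and nonincreasing. This includes (2), whose $g$ is a log-sum-exp of affine functions. It also includes the Laplace and Student t potentials. Define

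$$\alpha=-\lim_{r\to\infty}\frac{g(r)}r,\qquad h(\lambda)=\inf_{r\ge0}\,[g(r)+\lambda r].$$

The function $h$ is concave, nondecreasing, and finite for $\lambda>\alpha$. For all $\lambda\ge\alpha$ and $r\ge0$,

$$h(\lambda)-\lambda r\le g(r)\le g(0)-\alpha r. \tag{5}$$

Take super-Gaussian potentials $\Psi_1,\dots,\Psi_M$, vectors $w_1,\dots,w_M\in\mathbb R^N$ and a matrix $Q\succeq0$, and put

$$Z=\int e^{-x^TQx/2}\prod_i\Psi_i(w_i^Tx)\,dx,\qquad A(\lambda)=Q+\sum_i\lambda_iw_iw_i^T. \tag{6}$$

We assume throughout that $A(\alpha)\succ0$. With $Z_G(\lambda)=(2\pi)^{N/2}\det A(\lambda)^{-1/2}$, define

$$F(\lambda)=\ln Z_G(\lambda)+\sum_ih_i(\lambda_i),\qquad L=\sup_{\lambda\ge\alpha}F(\lambda),$$

$$U=\ln Z_G(\alpha)+\sum_ig_i(0),\qquad \Delta=\frac{U-L}{N}.$$

**Observation 1:** $L\le\ln Z\le U$. For the GSM FOE model (1)–(2), the endpoints of (3) are $F(\alpha)$ and $U$, and

$$\Delta\le\min\{K(b-a),\ \ln\kappa\},\qquad \ln Z\le L+M\ln J.$$

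**Proof:** Exponentiating and integrating (5) gives the first claim. For (2) we have $\alpha=\sigma_J^{-2}$, $h(\alpha)=a$ and $h(\kappa^2\alpha)=g(0)=b$. Hence $U-F(\alpha)=M(b-a)$. Also $U-F(\kappa^2\alpha)\le N\ln\kappa$, because $A(\kappa^2\alpha)\preceq\kappa^2A(\alpha)$. Finally, each mixture component lies beneath $\Psi$, so each of the $J^M$ terms of $Z$ is at most $e^L$. ∎

We also use a standard property of determinants. Let $A_0\succ0$, and let $z_m$, $m\in E$, be finitely many vectors. For $S\subseteq E$ put

$$A_S=A_0+\sum_{m\in S}z_mz_m^T,\qquad f(S)=\frac12\ln\frac{\det A_S}{\det A_0}. \tag{7}$$

**Observation 2:** $f$ is nondecreasing and submodular, and $f(\emptyset)=0$.

**Proof:** Adding $m\notin S$ to $S$ increases $f$ by $\frac12\ln(1+z_m^TA_S^{-1}z_m)$. This is nonnegative and does not increase as $S$ grows. ∎

### 2.1. Chains of Gaussians

A *chain* consists of a matrix $A_0\succ0$ and vectors $z_1,\dots,z_n$. Put $A_t=A_{t-1}+z_tz_t^T$, let $p_t$ be the centered Gaussian density with precision $A_t$, and let

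$$y_t=\frac12\ln\frac{\det A_t}{\det A_{t-1}}=\frac12\ln(1+z_t^TA_{t-1}^{-1}z_t).$$

Then $\ln(p_t/p_{t-1})=y_t-\frac12(z_t^Tx)^2$. Writing $s_+=\max(s,0)$, we keep only the increases of the density along the chain:

$$\Phi_t(x)=p_0(x)\exp\sum_{m\le t}\Big(y_m-\tfrac12(z_m^Tx)^2\Big)_+,\qquad \mathcal I_t=\int\Phi_t(x)\,dx. \tag{8}$$

Since $s_+=s+(-s)_+$, we also have

$$\Phi_t(x)=p_t(x)\exp\sum_{m\le t}\Big(\tfrac12(z_m^Tx)^2-y_m\Big)_+. \tag{9}$$

Neither $y_t$ nor $\mathcal I_t$ changes under an invertible linear change of coordinates. In dimension zero, $\mathcal I_t=1$.

Restricting the quadratic forms $x^TA_mx$ and the linear forms $z_m^Tx$ to a hyperplane through the origin gives a chain in dimension $N-1$. We mark its quantities with a bar. The formula $z^TA^{-1}z=\max_x(2z^Tx-x^TAx)$ shows that

$$\bar y_m\le y_m. \tag{10}$$

The next observation is the main step. As in the count of cells in a hyperplane arrangement, it bounds the effect of a new vector by a problem on that vector's hyperplane.

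**Observation 3:** Suppose $z_t\ne0$, and restrict the chain to $\{z_t^Tx=0\}$. Then

$$\mathcal I_t-\mathcal I_{t-1}\le\min(cy_t,1)\,\bar{\mathcal I}_{t-1}.$$

**Proof:** Write $y=y_t$ and $v=e^{2y}-1$. Choose coordinates in which $A_{t-1}=I$ and $z_t^Tx=\sqrt v\,x_N$. Let $\mu(s)$ be the integral of $\Phi_{t-1}$ over $\{x_N=s\}$.

First, $\mu(s)\le\mu(0)$. Each factor after $p_0$ in (8) is a bounded nonincreasing function of $|z_m^Tx|$. Writing each factor as an integral over its level sets expresses $\Phi_{t-1}$ as a positive mixture of functions $p_0\mathbf 1_C$, with $C$ convex and symmetric. These functions are even and log-concave. Marginals of log-concave functions are log-concave [12], so their marginals are largest at zero.

Second, $\mu(0)\le\bar{\mathcal I}_{t-1}/\sqrt{2\pi}$. Indeed, $p_{t-1}=\bar p_{t-1}/\sqrt{2\pi}$ on $\{x_N=0\}$. So (9) and (10) give $\Phi_{t-1}\le\bar\Phi_{t-1}/\sqrt{2\pi}$ there.

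Combining the two facts,

$$\mathcal I_t-\mathcal I_{t-1}=\int\mu(s)\big(e^{y-vs^2/2}-1\big)_+ds\le\frac{\bar{\mathcal I}_{t-1}}{\sqrt{2\pi v}}\int\big(e^{y-u^2/2}-1\big)_+du.$$

The last integrand is at most $(e^y-1)e^{-u^2/2}$. By convexity of the exponential, it is also at most $(e^y-1)(1-\frac{u^2}{2y})_+$. The integral is therefore at most $(e^y-1)\min\{\sqrt{2\pi},\frac43\sqrt{2y}\}$. The claim follows from

$$\frac{e^y-1}{\sqrt v}=\sqrt{\tanh(y/2)}\le\min\{1,\sqrt{y/2}\}.\qquad∎$$

**Corollary 1:** Every chain in dimension $N\ge1$ satisfies

$$\mathcal I_n\le\Big(1+\frac cN\sum_ty_t\Big)^N \tag{11}$$

and

$$\mathcal I_n\le\Big(1+\frac eN\sum_t\min(cy_t,1)\Big)^N. \tag{12}$$

**Proof of (11):** For $A\succeq A_0$, let $\xi_1,\dots,\xi_N\ge1$ be the eigenvalues of $A_0^{-1}A$, and put

$$V(A)=\prod_j\Big(1+\frac c2\ln\xi_j\Big).$$

This does not depend on the coordinates. We prove $\mathcal I_t\le V(A_t)$ for all chains by induction on $N$. The arithmetic-geometric mean inequality then gives (11), because $\frac12\sum_j\ln\xi_j=\sum_ty_t$ for $A=A_n$.

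Both sides equal 1 when $N=0$ or $t=0$, and a step with $z_t=0$ changes neither. By Observation 3 and the induction hypothesis, it suffices to show

$$V(A_t)-V(A_{t-1})\ge c\,y_t\,\bar V(\bar A_{t-1}), \tag{13}$$

where bars refer to $\{z_t^Tx=0\}$.

Let $B_\tau=A_{t-1}+\tau z_tz_t^T$ for $0\le\tau\le1$. All of these matrices restrict to $\bar A_{t-1}$. Put

$$v_\tau=z_t^TB_\tau^{-1}z_t=\frac{d}{d\tau}\ln\det B_\tau.$$

Fix $\tau$, and choose coordinates in which $B_\tau=I$ and $z_t^Tx=\sqrt{v_\tau}\,x_N$. A bar now deletes the last row and column. We have $A_0\preceq I$, so $G=I-\frac c2\ln A_0\succeq I$.

With $\phi(\xi)=\ln(1+\frac c2\ln\xi)$, we can write $\ln V(B)=\operatorname{tr}\phi(A_0^{-1/2}BA_0^{-1/2})$. Since $\phi'(A_0^{-1})=\frac c2A_0G^{-1}$,

$$\frac d{d\tau}\ln V(B_\tau)=z_t^TA_0^{-1/2}\phi'(A_0^{-1})A_0^{-1/2}z_t=\frac{cv_\tau}2\,(G^{-1})_{NN}.$$

Also $V(B_\tau)=\det G$, so Cramer's rule gives $\frac d{d\tau}V(B_\tau)=\frac{cv_\tau}2\det\bar G$.

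Now we use $\overline{\ln A_0}\preceq\ln\bar A_0$, a case of Davis's inequality [6]. It follows from the representation

$$\ln A=\int_0^\infty\big[(1+s)^{-1}I-(A+sI)^{-1}\big]ds$$

and the Schur complement inequality $\overline{(A+sI)^{-1}}\succeq(\bar A+sI)^{-1}$. Consequently $\bar G\succeq I-\frac c2\ln\bar A_0\succeq I$, and

$$\det\bar G\ge\det\Big(I-\frac c2\ln\bar A_0\Big)=\bar V(\bar A_{t-1}).$$

Thus $\frac d{d\tau}V(B_\tau)\ge\frac{cv_\tau}2\bar V(\bar A_{t-1})$, which is a coordinate-free statement. Integrating it, with $\int_0^1v_\tau\,d\tau=2y_t$, proves (13). ∎

**Proof of (12):** Put $\Omega_t=\sum_{m\le t}\min(cy_m,1)$ and $T_N(s)=\sum_{k=0}^Ns^k/k!$. We prove $\mathcal I_t\le T_N(\Omega_t)$ by the same induction. By (10), $\bar\Omega_{t-1}\le\Omega_{t-1}$. Since $T_N'=T_{N-1}$ is nondecreasing on $[0,\infty)$, Observation 3 gives

$$\mathcal I_t-\mathcal I_{t-1}\le(\Omega_t-\Omega_{t-1})\,T_{N-1}(\Omega_{t-1})\le T_N(\Omega_t)-T_N(\Omega_{t-1}).$$

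Finally, $N!/(N-k)!\ge(N!)^{k/N}\ge(N/e)^k$. Hence $1/k!\le\binom Nk(e/N)^k$, and $T_N(s)\le(1+es/N)^N$. ∎

### 2.2. Scale Mixtures and Other Super-Gaussian Experts

In a chain, the heights $y_t$ are tied to the vectors $z_t$ in a very particular way. We now show that chains nevertheless control every model.

**Theorem 1:** Consider any model (6) with super-Gaussian potentials and $A(\alpha)\succ0$, and let $c=4/(3\sqrt{2\pi})$.

**(a)** For any number of experts,

$$L\le\ln Z\le L+N\ln(1+c\Delta). \tag{14}$$

**(b)** If every potential is a GSM with at most $J$ components, and $M\le NK$ with $K\ge1$, then

$$\ln Z\le L+N\ln(20KJ). \tag{15}$$

Both parts come from a lemma about *hinge models*, whose log potentials are piecewise linear in the squared filter outputs. For a vector $\theta$ indexed by $E$, write $\theta(S)=\sum_{m\in S}\theta_m$.

**Hinge Bound Lemma:** With $A_0$, $z_m$ and $f$ as in (7), let $\theta_m\ge0$, let $C\in\mathbb R$, and define

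$$Z_H=\int\exp\Big(C-\tfrac12x^TA_0x+\sum_{m\in E}\big(\theta_m-\tfrac12(z_m^Tx)^2\big)_+\Big)dx.$$

Let $Z_0$ be the same integral without the sum, and put

$$L_H=\ln Z_0+\max_{S\subseteq E}\,[\theta(S)-f(S)],\qquad U_H=\ln Z_0+\theta(E).$$

Then

$$\ln Z_H\le L_H+N\ln\Big(1+\frac cN(U_H-L_H)\Big), \tag{16}$$

$$\ln Z_H\le L_H+N\ln\Big(1+\frac eN\sum_m\min(c\theta_m,1)\Big). \tag{17}$$

**Proof of Lemma:** Let $P=\{y\ge0: y(S)\le f(S)\text{ for all }S\subseteq E\}$. Edmonds [8] proved the following two facts about this polytope, for any $f$ with the properties in Observation 2.

1. For $\theta\ge0$, the maximum of $y(E)$ over $y\in P$ with $y\le\theta$ equals $\min_S[f(S)+\theta(E\setminus S)]$.
2. Each vertex of $P$ arises from a list of distinct elements $m_1,\dots,m_n$, by setting $y_{m_t}=f(\{m_1,\dots,m_t\})-f(\{m_1,\dots,m_{t-1}\})$ and all other coordinates to zero.

For $y\in P$ define

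$$\mathcal I(y)=\int p_0(x)\exp\sum_m\Big(y_m-\tfrac12(z_m^Tx)^2\Big)_+dx.$$

By fact 2, at a vertex this is the integral (8) for the chain $z_{m_1},\dots,z_{m_n}$. So Corollary 1 gives, at every vertex,

$$\ln\mathcal I(y)\le N\ln\Big(1+\frac cNy(E)\Big),\qquad \ln\mathcal I(y)\le N\ln\Big(1+\frac eN\sum_m\min(cy_m,1)\Big). \tag{18}$$

The exponent in $\mathcal I(y)$ is convex in $y$, so $\ln\mathcal I$ is convex by Hölder's inequality. Both right sides of (18) are concave. Hence (18) holds throughout $P$.

By fact 1, there is $y\in P$ with $y\le\theta$ and $y(E)=U_H-L_H$. Since $(\theta_m-s)_+\le(\theta_m-y_m)+(y_m-s)_+$,

$$\ln Z_H\le\ln Z_0+\theta(E)-y(E)+\ln\mathcal I(y)=L_H+\ln\mathcal I(y).$$

Now (18) gives (16) and, because $y\le\theta$, also (17). ∎

**Proof of Theorem 1:** Suppose that each $g_i$ is replaced by a function of the form

$$\tilde g_i(r)=C_i-\lambda_i^0r+\sum_m(\theta_{im}-\delta_{im}r)_+\le g_i(r), \tag{19}$$

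where the sum is finite, $\lambda_i^0\ge\alpha_i$ and $\theta_{im},\delta_{im}\ge0$. The result is a hinge model with $A_0=A(\lambda^0)$ and $z_{im}=\sqrt{\delta_{im}}\,w_i$.

For a set $S$ of hinges, delete those outside $S$ and drop the positive-part signs from the others. This replaces each $\tilde g_i$ by a line beneath $g_i$, and the resulting log integral is $\ln Z_0+\theta(S)-f(S)$. Therefore

$$L_H\le L. \tag{20}$$

We suppress the index $i$ when constructing $\tilde g_i$.

*Part (a).* For an integer $n\ge1$, put $\lambda^m=\alpha+(m+1)/n$ for $0\le m\le n^2$, and let

$$\tilde g(r)=\max_m\,[h(\lambda^m)-\lambda^mr]\le g(r).$$

Since $h$ is nondecreasing and concave, the increments $\theta_m=h(\lambda^m)-h(\lambda^{m-1})$ are nonnegative and nonincreasing. So

$$\tilde g(r)=h(\lambda^0)-\lambda^0r+\sum_{m\ge1}(\theta_m-r/n)_+,$$

which has the form (19). Moreover, $U_H=\ln Z_G(\lambda^0)+\sum_i\tilde g_i(0)\le U$.

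The right side of (16) increases with $U_H$. Because $c<1$, it also increases with $L_H$ on the range $L_H\le U_H$. Replacing first $U_H$ by $U$ and then $L_H$ by $L$ gives

$$\ln Z_H\le L+N\ln(1+c\Delta).$$

It remains to let $n\to\infty$. For $r>0$, a supporting line gives $g(r)=h(\lambda)-\lambda r$ for some $\lambda\ge\alpha$. For large $n$, rounding $\lambda$ up to the grid shows that $\tilde g(r)\ge g(r)-r/n$. Convergence at $r=0$ follows from $\tilde g(0)\ge\tilde g(r)$ and the continuity of $g$. Since $\tilde g\le g$ and $Z<\infty$, dominated convergence gives $Z_H\to Z$.

*Part (b).* For a potential (2), the function $g(r)-a+\alpha r$ and its derivative vanish exponentially fast at infinity. Integrating twice,

$$g(r)=a-\alpha r+\int_0^\infty(1-r/s)_+\,d\nu(s),\qquad d\nu(s)=s\,g''(s)\,ds.$$

We round each threshold $s$ down to a power of 4. Put $\theta_m=\nu([4^m,4^{m+1}))$ and

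$$\tilde g(r)=a-\alpha r+\sum_{m\in\mathbb Z}\theta_m(1-r/4^m)_+.$$

Then $\tilde g(r)\le g(r)\le\tilde g(r/4)$. Let $\tilde Z$ be the partition function with the potentials $\tilde g_i$. The substitution $x=2x'$, together with $Q\succeq0$, gives $Z\le2^N\tilde Z$.

We claim that

$$\sum_m\min(c\theta_m,1)\le2(J-1)+3cJ\le3.6J-2. \tag{21}$$

Write $\ell_j(s)=\ln(\pi_j/\sigma_j)-s/\sigma_j^2$, $\ell=\max_j\ell_j$ and $d_j=\ell-\ell_j$. Each $d_j$ is convex and nonnegative, and $\ell$ has at most $J-1$ corners. The second derivative $g''$ is the variance of the slopes $\ell_j'$ under the weights $e^{\ell_j-g}\le e^{-d_j}$. A variance is at most the second moment about any point, so away from the corners

$$g''\le\sum_j(d_j')^2e^{-d_j}.$$

Call $s$ *regular* if $(s/2,2s)$ contains no corner. For regular $s$, each $d_j$ is affine and nonnegative on $[s/2,2s]$, which implies $-d_j(s)\le s\,d_j'(s)\le2d_j(s)$. Hence

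$$\int_{\text{regular}}s\,(d_j')^2e^{-d_j}ds\le\int_{d_j'<0}|d_j'|\,d_je^{-d_j}ds+2\int_{d_j'>0}d_j'\,d_je^{-d_j}ds\le3.$$

The last step holds because $d_j$ has at most one decreasing and one increasing stretch, and $\int_0^\infty ue^{-u}du=1$. So the regular points have $\nu$-measure at most $3J$. The points made irregular by one corner lie in at most two of the intervals $[4^m,4^{m+1})$. Bounding the terms for those intervals by 1, and all other terms by $c\theta_m$, proves (21).

Truncating the sums in $\tilde g_i$ gives models of the form (19). Apply (17), (20) and (21), and remove the truncation by monotone convergence. This yields

$$\ln Z\le L+N\ln2+N\ln\big(1+eK(3.6J-2)\big)\le L+N\ln(20KJ).\qquad∎$$

**Corollary 2:** For every GSM FOE model, (4) holds and the interval (14) is contained in the interval (3).

**Proof:** Combine Theorem 1 with Observation 1. For the containment, use $L\ge F(\alpha)$ and $L+N\ln(1+c\Delta)\le L+N\Delta=U$. ∎

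Part (a) also covers the Student t potential $\Psi(u)=(1+u^2/2)^{-\gamma}$ used in [13], provided $\epsilon>0$. Here $h(\alpha)=-\infty$, so the analogue of (3) has infinite width. But $h(\gamma)=g(0)$, so (14) holds with

$$\Delta\le\frac1{2N}\ln\det\Big(I+\frac\gamma\epsilon\sum_{i,k}w_{ik}w_{ik}^T\Big).$$

The per-pixel gap therefore grows at most like $\ln\ln(1/\epsilon)$.

### 2.3. Summary - how much can one Gaussian miss?

The bounds in (3) charge every expert separately for being non-Gaussian, and the charges add up. But all $M$ experts share the same $N$ dimensions. Once the best Gaussian has been accounted for, Edmonds' theorem says that the remaining heights fit within the log determinant, and Observation 3 says that each new contribution uses up a dimension. Informally, the best Gaussian misses only a choice of one scale per dimension. There are about $\ln\kappa$ distinguishable scales, so that choice costs about $\ln\ln\kappa$ nats.

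## 3. Precision Selection Algorithm

To use Theorem 1 we need the *global* maximum $L$, since a local maximum would not certify the upper bound. For the GSM FOE model, the global maximum can be found with lattice arguments due to Topkis [19] (see also [2]).

**Observation 4:** Let $W_k$ be the discrete Fourier transform of filter $k$. Then

$$L=\max_{\lambda\in[\sigma_J^{-2},\,\sigma_1^{-2}]^K}\Big\{\frac N2\ln2\pi-\frac12\sum_\omega\ln\Big(\epsilon+\sum_k\lambda_k|W_k(\omega)|^2\Big)+N\sum_kh(\lambda_k)\Big\}, \tag{22}$$

and the objective is supermodular.

**Proof:** Since $h$ is constant beyond $\sigma_1^{-2}$, we may restrict $F$ to $[\sigma_J^{-2},\sigma_1^{-2}]^M$. It is finite and upper semicontinuous on this box, so it has a maximizer. For any two experts $i,i'$,

$$\frac{\partial^2\ln Z_G}{\partial\lambda_i\partial\lambda_{i'}}=\frac12\big(w_i^TA(\lambda)^{-1}w_{i'}\big)^2\ge0.$$

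Each of the other terms of $F$ involves a single variable. Hence

$$F(\lambda\vee\lambda')+F(\lambda\wedge\lambda')\ge F(\lambda)+F(\lambda'),$$

where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. In particular, the coordinatewise maximum of two maximizers is a maximizer.

Spatial translates of a maximizer are also maximizers. Their coordinatewise maximum is therefore a maximizer that depends only on the filter index $k$. For such $\lambda$, the matrix $A(\lambda)$ is a convolution with eigenvalues $\epsilon+\sum_k\lambda_k|W_k(\omega)|^2$, as in [20]. ∎

**Corollary 3:** For $\eta>0$, one can deterministically compute $L_\eta$ with $L_\eta\le L\le L_\eta+N\eta$. Put $n=\lceil\eta^{-1}\ln\kappa\rceil$. The cost is $K$ Fourier transforms, $n+1$ one-dimensional convex minimizations, and $N\cdot\mathrm{poly}(K,n)$ arithmetic operations and logarithms.

**Proof:** Restrict (22) to the grid $\lambda_k=\sigma_J^{-2}e^{2\eta n_k}$ with $n_k\in\{0,\dots,n\}$, and tabulate $h$ there. Rounding a maximizer up to the grid does not decrease $h$, and it lowers the Gaussian term by at most $N\eta$.

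Encode a grid point by the set $\{(k,m):1\le m\le n_k\}$. These subsets of a $Kn$-element set are closed under union and intersection, and the negated objective is submodular on them. Such a function can be minimized exactly with $\mathrm{poly}(Kn)$ evaluations and arithmetic operations [14]. Each evaluation costs $O(NK)$. ∎

Numerical errors in the table of $h$ do not affect supermodularity. They change the answer by at most $M$ times the largest error. So every GSM FOE model has the computable certificate

$$L_\eta\le\ln Z\le L_\eta+N\eta+N\ln\Big(1+\frac cN(U-L_\eta)\Big).$$

## 4. Examples

All numbers in this section come from closed formulas. The table lists guaranteed gaps in nats per pixel for any bank of 24 filters, with equally weighted scales $1,10,\dots,\kappa$.

| $\kappa$ | Weiss and Freeman (3) | $K\ln J$ | $\ln\kappa$ | Theorem 1 |
|---|---|---|---|---|
| 10 | 57.5 | 16.6 | 2.30 | 0.80 |
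| 100 | 113.0 | 26.4 | 4.61 | 1.24 |
| 1000 | 168.3 | 33.3 | 6.91 | 1.55 |

The remaining examples test how tight Theorem 1 is. In each of them $\epsilon=0$ and the filters are multiples of the delta function $\delta$. Then $\ln Z$, $L$ and $U$ are $N$ times their values for one pixel, so we take $N=1$.

Let $\varphi_\sigma$ be the centered normal density with standard deviation $\sigma$, and put

$$c_0=2\varphi_1(1)=\sqrt{2/(\pi e)}\approx0.484.$$

If $C\varphi_\sigma$ lies beneath the unnormalized density $\Phi$, evaluation at $x=\sigma$ bounds $C$. Hence

$$e^L\le\sup_{x>0}\frac{x\,\Phi(x)}{\varphi_1(1)}. \tag{23}$$

As a function of $\ln\sigma$, the quantity $x\varphi_\sigma(x)/\varphi_1(1)$ is unimodal, with maximum 1 and integral $1/c_0$. The sum of a nonnegative unimodal function over a grid of spacing $\rho$ is at most its maximum plus $1/\rho$ times its integral. So for scales $s_j$ in geometric progression with ratio $e^\rho$,

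$$\sum_j\frac{x\,\varphi_{s_j}(x)}{\varphi_1(1)}\le1+\frac1{c_0\rho}. \tag{24}$$

**The constant in part (a).** Take one filter and the super-Gaussian potential $\Psi=\max_{1\le\sigma\le\kappa}\varphi_\sigma$. This is the envelope used in universal coding [17]. By (23), $L=0$, and so $\Delta=U=\ln\kappa$. The potential equals $\varphi_1$ for $|u|\le1$, equals $\varphi_1(1)/|u|$ for $1\le|u|\le\kappa$, and equals $\varphi_\kappa$ beyond. Therefore

$$\ln Z-L=\ln(1+c_0\Delta).$$

For every $\Delta$, the guarantee (14) thus exceeds the true worst case by at most $\ln(c/c_0)<0.095$ nats per pixel.

Finite mixtures approach this behavior. Take $\pi_j=1/J$ and $J=\lceil(\ln\kappa)^2\rceil$ geometrically spaced scales from 1 to $\kappa$. By (23) and (24), as $\kappa\to\infty$,

$$\ln Z-L\ge-\ln\Big(\frac1J+\frac1{c_0\ln\kappa}\Big)=\ln(c_0\ln\kappa)-o(1).$$

Here $\ln\kappa\le b-a\le\ln\kappa+\ln J$. So the first two guarantees in (4) are asymptotically within $0.095$ of optimal, even for the models of [20].

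**The order in part (b).** Given $K\ge1$ and $J\ge2$, put $R=2^{J-1}$. Use the filters $R^k\delta$ for $0\le k<K$, and the $J$-component potential

$$\Psi(u)=e^{-\alpha u^2/2}\Big(1+\sum_{j=0}^{J-2}2^je^{-4^ju^2/2}\Big),\qquad \alpha^{-1}=\sum_kR^{2k}.$$

Expand $\Phi(x)=\prod_k\Psi(R^kx)$. One term is $e^{-x^2/2}$. Group the others by the largest index $m=k(J-1)+j$ that they use. Group $m$ has total coefficient $2^m$, and its precisions lie in $[4^m,2\cdot4^m]$.

Each of the $K(J-1)$ groups therefore contributes at least $\sqrt\pi$ to $Z$. On the other hand, (23) and (24) give

$$e^L\le\sqrt{2\pi}\Big(2+\frac1{c_0\ln2}\Big)<5\sqrt{2\pi}.$$

So the worst per-pixel gap for given $K$ and $J$ lies between $\ln(KJ/15)$ and $\ln(20KJ)$.

**Why the individual filters matter.** The bounds (3) depend on the filters only through $\sum_k|W_k|^2$. The basis rotation algorithm of [20] exploits this invariance. Consider

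$$\Psi(u)=\tfrac12e^{-u^2/2}+\tfrac12e^{-u^2/2\kappa^2},\qquad\kappa=2^K,$$

for which $K(b-a)=\ln\kappa=K\ln2$. The banks $(\delta,0,\dots,0)$ and $(\delta,\dots,\delta)/\sqrt K$ are rotations of each other.

The first bank has $Z\ge\sqrt{2\pi}\,2^{K-1}$. For the second, the term that uses only wide components contributes $\sqrt{2\pi}$, and every other term has precision at least $1/K$. Hence $Z\le\sqrt{2\pi}(1+\sqrt K)$.

Any interval that is invariant under basis rotation must therefore have width at least $K\ln2-\ln(2+2\sqrt K)$ per pixel on this example. The width in Theorem 1 is at most $\ln(1+0.37K)$.

## 5. Discussion

Rigorous likelihood comparisons between image priors are useful only if the uncertainty in the partition function is small on the scale of a pixel. The interval of Weiss and Freeman loses this property as filters are added, and our last example shows that any rotation-invariant interval can do little better in the worst case. Choosing one precision per filter reduces a per-pixel width of $D$ to at most $\ln(1+0.532D)$. The same guarantee applies to every lower bound that dominates $L$, including the optimal Gaussian Kullback–Leibler bound [5].

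Several questions remain open. The best constant in (14) lies between $\sqrt{2/(\pi e)}$ and $4/(3\sqrt{2\pi})$, and we have not determined it. Our examples limit the accuracy of $L$, but they do not rule out more accurate algorithms of other kinds. Finally, Observation 3 uses the fact that central sections are largest, as in Anderson's inequality [1]. The proof therefore applies to centered models such as priors, and does not cover the posterior given a noisy image.
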